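\documentclass[12pt]{article}

\usepackage{times}
\usepackage{amsfonts,amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\bt}{\overline{\bm\tau}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}{\mathbb{I}}

\begin{document}

\title{A Short Proof of the Limit Theorem for Sequential Detection of Three-Dimensional Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Prause and Steland showed that their sequential detector for signals in space and time converges weakly to a Gaussian process whenever the noise field satisfies a functional central limit theorem. We give a short proof of this theorem in its full generality. Since the reconstruction kernel vanishes on the boundary of a suitable box, the detector is exactly the convolution of the cumulated residuals with one fixed bounded function supported on that box. The theorem then follows by passing to a uniform limit under an ordinary integral. No multivariate variation, Riemann--Stieltjes sums or remainder terms occur in the proof. The same identity yields the limits under local alternatives and for an unknown reference signal.
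\end{abstract}

\section{Introduction}

Video recordings and gridded climate measurements arrive frame by frame, and one often wishes to notice quickly when they depart from a known reference. For signals of one variable, \cite{PawlakSteland} proposed to monitor a sequential version of a reconstruction formula from sampling theory. \cite{PS} carried this method over to signals $f$ that depend on time and on two space variables and are observed as
\begin{align}\label{model}
y_{l_1,l_2,l_3}=f(l_1\tau_1,l_2\tau_2,l_3\tau_3)+\varepsilon_{l_1,l_2,l_3},\qquad 1\le l_j\le n_j .
\end{align}
Their main result, Theorem~3.1, states that a functional central limit theorem for the noise implies one for the detector process $\mathcal F_n$.

Their proof integrates a family of shifted kernels against the partial sum process of the noise. It bounds the Hardy--Krause variation of these kernels, estimates the integrals by the multivariate integration by parts formula of \cite{Young}, and deduces that they depend continuously on the integrator (Lemmas~A.1--A.3 there). It then evaluates a limit of Riemann--Stieltjes sums, which gives $\mathcal F_n$ up to a remainder caused by the sampling periods. The closest general result known to us is Theorem~1 of \cite{RWZ}, which transfers weak convergence from a process to its integrals over classes of bounded Hardy--Krause variation. It rests on an integration by parts formula of its own and on the correspondence between such functions and signed measures in \cite{AD}. To apply it here, one would still have to bound the variation of the truncated kernels and to treat the remainder.

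All of these steps can be avoided. We keep the kernel $\varphi$ fixed, and let the partial sums carry the shift, the truncation in time and the sampling periods. Let $S_n(s,\bm u)$ be the normalized sum of the residuals that are available at time $s$ and whose sampling points lie below $\bm u$. If $Q$ is a large box whose faces lie in the zero set of $\varphi$, the fundamental theorem of calculus gives
\begin{align}\label{key}
\mathcal F_n(s,\bm x)=\int_Q \partial_1\partial_2\partial_3\varphi(\bm v)\,S_n(s,\bm x-\bm v)\dd\bm v .
\end{align}
There are no boundary terms, and neither $Q$ nor the weight depends on $n$, $s$ or $\bm x$. Uniform convergence of $S_n$ therefore implies uniform convergence of $\mathcal F_n$.

The underlying ideas are classical. Moving the derivative from a cumulated process to a kernel is the device of \cite{Nadaraya} and \cite{BR} in density estimation; see \cite{PBD} for multivariate regression. Expressing a function through its mixed derivatives is familiar from the discrepancy identity of Hlawka and \cite{Zaremba}. The plan of treating the detector as a continuous image of the partial sums is taken from \cite{PawlakSteland} and \cite{PS}. What we add is the exact representation (\ref{key}) of the sequential detector, which reduces that plan to calculus in one variable.

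Section~\ref{DetAlg} recalls the detector. Section~\ref{LimDist} states the limit theorems under the null hypothesis and under local alternatives, and Section~\ref{Ext} gives two extensions. The proofs are in the appendix, beginning with that of the main theorem, which uses none of the other results.

\section{The detection algorithm}\label{DetAlg}

Products, quotients, integer parts and inequalities of vectors are taken componentwise, and $|\bm a|\coloneqq a_1a_2a_3$ for a vector $\bm a$ with positive entries. All limits are taken as $\min_j n_j\to\infty$, with no restriction on the ratios of the $n_j$. The sampling periods $\bm\tau=(\tau_1,\tau_2,\tau_3)$ depend on $\bm n=(n_1,n_2,n_3)$ and satisfy
\begin{align}\label{periods}
\bm n\bm\tau\to\bt\in(0,\infty)^3 .
\end{align}
Fix $s_0\in(0,1)$ and put $R\coloneqq[\bm 0,\bt]$, $K\coloneqq[s_0,1]\times R$ and $\bm b_s\coloneqq(s,1,1)$.

For bandwidths $\Omega_1,\Omega_2,\Omega_3>0$ the reconstruction kernel is
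\[
\varphi(\bm x)\coloneqq\varphi_1(x_1)\varphi_2(x_2)\varphi_3(x_3),\qquad
\varphi_j(x)\coloneqq\frac{\sin(\Omega_jx)}{\pi x},\qquad \varphi_j(0)\coloneqq\frac{\Omega_j}{\pi}.
\]
Each $\varphi_j$ is smooth on $\mathbb R$. Given a reference signal $f_0$, form the residuals $e_{\bm l}\coloneqq y_{\bm l}-f_0(\bm l\bm\tau)$. The detector process of \cite{PS} is
\begin{align}\label{detector}
\mathcal F_n(s,\bm x)\coloneqq|\bm\tau|^{1/2}\sum_{\bm 1\le\bm l\le\bm n\bm b_s}e_{\bm l}\,\varphi(\bm x-\bm l\bm\tau),\qquad (s,\bm x)\in K .
\end{align}
Here $s$ is the fraction of the frames seen so far, and $\bm x=(t,r_2,r_3)$ is the point of reconstruction. An alarm is raised when a maximum of $|\mathcal F_n(s,\cdot)|$ first exceeds a control limit. To choose this limit one needs the asymptotic law of $\mathcal F_n$ under the null hypothesis $H_0\colon f=f_0$, under which $e_{\bm l}=\varepsilon_{\bm l}$.

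\section{Process limit distributions}\label{LimDist}

\subsection{Preliminaries}

Let $B$ be the standard Brownian motion on $[0,1]^3$, that is, the continuous centered Gaussian process with $\mathbb E B(\bm z)B(\bm z')=\prod_j\min(z_j,z_j')$. We write $\Rightarrow$ for weak convergence in the Skorohod space $D$ over the relevant box, see Appendix~\ref{details}.

\medskip
\textbf{Assumption 1:} For some $\sigma\in(0,\infty)$,
\[
Z_n(\bm z)\coloneqq|\bm n|^{-1/2}\sum_{\bm 1\le\bm l\le\bm n\bm z}\varepsilon_{\bm l}\ \Rightarrow\ \sigma B(\bm z)\qquad\text{in } D[0,1]^3 .
\]

\cite{PS} also require the noise to be centered and weakly stationary, which we shall not use.

Integrals with respect to $B$ are defined path by path. Let $h$ be continuous on $[\bm 0,\bm b]$ and let $g(\bm z)=g_1(z_1)g_2(z_2)g_3(z_3)$ with continuously differentiable factors. Then
\begin{align}\label{defint}
\int_{[\bm 0,\bm b]}g\dd h\coloneqq I_1I_2I_3h,\qquad
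I_jk\coloneqq\big[g_jk\big]_0^{b_j}-\int_0^{b_j}g_j'(z)k(z)\dd z,
\end{align}
where $I_j$ acts on the $j$th variable. When the three operators are multiplied out, this is the defining formula in Appendix~A.1 of \cite{PS}, written for such a $g$.

\subsection{Asymptotics under the Null Hypothesis}

The main result is Theorem~3.1 of \cite{PS}.

\begin{theorem}\label{main}
Let Assumption~1 and (\ref{periods}) hold. Under $H_0$ we have $\mathcal F_n\Rightarrow\mathcal F$ in $D(K)$, where
\[
\mathcal F(s,\bm x)\coloneqq\sigma|\bt|^{1/2}\int_{[\bm 0,\bm b_s]}\varphi(\bm x-\bt\bm z)\dd B(\bm z).
\]
\end{theorem}

The representation used in the proof also gives the law of the limit, which is Lemma~3.1 of the same paper. It shows that the law is unchanged if the integral is read as a Wiener integral.

\begin{lemma}\label{cov}
The process $\mathcal F$ is continuous, centered and Gaussian, and
\[
\mathbb E\,\mathcal F(s,\bm x)\mathcal F(s',\bm x')
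=\sigma^2|\bt|\int_{[\bm 0,\bm b_{\min(s,s')}]}\varphi(\bm x-\bt\bm z)\,\varphi(\bm x'-\bt\bm z)\dd\bm z .
\]
\end{lemma}

\subsection{Asymptotics under the Alternative}

Now let the signal in (\ref{model}) be
\begin{align}\label{alt}
f=f_0+|\bm n|^{-1/2}\delta .
\end{align}
For $n_1=n_2=n_3=n$ the factor is $n^{-3/2}$. Deterministic and random disturbances can be treated together.

\medskip
\textbf{Assumption 2:} The possibly random function $\delta$ on $[0,\infty)^3$ is independent of the noise. With probability one, it is bounded on bounded sets and continuous at Lebesgue almost every point of $R$.

\medskip
A function given only on $R$ may be extended in any bounded way, since the boundary of $R$ is a null set.

\begin{theorem}\label{alternative}
Let Assumptions~1 and~2 and (\ref{periods}) hold. Under (\ref{alt}) we have $\mathcal F_n\Rightarrow\mathcal F^\delta$ in $D(K)$, where
\[
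\mathcal F^\delta(s,\bm x)\coloneqq\mathcal F(s,\bm x)+|\bt|^{-1/2}\int_{[\bm 0,\bt\bm b_s]}\varphi(\bm x-\bm u)\,\delta(\bm u)\dd\bm u
\]
and $\mathcal F$ is independent of $\delta$.
\end{theorem}

Theorems~3.2 and~3.3 of \cite{PS} assume that $\delta$ is continuous or has finite Hardy--Krause variation $V_{HK}(\delta)$. Recall that the Vitali variation on a box is the supremum, over all grids, of the sum of the absolute values of the alternating sums over the cells. Adding the Vitali variations on $R$ and on its three faces and three edges through $\bt$ gives $V_{HK}$. Theorem~\ref{alternative} contains both of their results, because of the following classical fact; see \cite{AC} for two variables.

\begin{lemma}\label{HK}
If $V_{HK}(\delta)<\infty$, then $\delta$ is bounded and almost everywhere continuous on $R$.
\end{lemma}

\section{Extensions: Other kernels and unknown reference signals}\label{Ext}

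\subsection{Other Kernels}

The proof of Theorem~\ref{main} is the same in any number of variables. It also applies to every product kernel with continuously differentiable factors. To create the zeros it needs, multiply the $j$th factor by a smooth function of compact support that equals one on a neighborhood of $[-\overline\tau_j,\overline\tau_j]$. This changes neither $\mathcal F$ nor, for large $\bm n$, the process $\mathcal F_n$. We do not treat the more general weighting functions of Theorem~4.1 in \cite{PS}.

\subsection{The Case of an Unknown Reference Signal}

Suppose that $f_0$ is unknown but does not depend on time, and put $n_0\coloneqq\lfloor n_1s_0\rfloor$. Let $\mathcal F_n^c$ be the process (\ref{detector}) formed with the residuals
\[
e_{\bm l}\coloneqq y_{\bm l}-\frac1{n_0}\sum_{i=1}^{n_0}y_{i,l_2,l_3}.
\]
We recover Theorem~4.2 of \cite{PS}.

\begin{theorem}\label{unknown}
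Under the conditions of Theorem~\ref{main} we have $\mathcal F_n^c\Rightarrow\mathcal F^c$ in $D(K)$, where $\mathcal F^c$ is defined like $\mathcal F$ with $B$ replaced by
\[
B^c(\bm z)\coloneqq B(\bm z)-\frac{z_1}{s_0}B(s_0,z_2,z_3),\qquad \bm z\in[0,1]^3 .
\]
\end{theorem}

\appendix

\section{Proofs}

\subsection{Preliminaries}\label{details}

We use two standard facts about weak convergence.
\begin{itemize}
\item[(a)] The Skorohod space $D$ over a compact box is a separable metric space whose Borel $\sigma$-field is generated by the evaluations. Uniform convergence implies convergence in $D$, and the converse holds when the limit is continuous. See \cite{BW} and \cite{Neuhaus}.
\item[(b)] If $Y_n\Rightarrow Y$ in a separable metric space, then there are random elements with the same laws, on a common probability space, that converge almost surely. This is Skorohod's representation theorem, see \cite{Billingsley}, Theorem~6.7.
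\end{itemize}
It is enough to argue along an arbitrary sequence of sample sizes with $\min_jn_j\to\infty$.

Choose $L_j>\overline\tau_j$ to be an integer multiple of $\pi/\Omega_j$, so that $\varphi_j(\pm L_j)=0$. Put $Q\coloneqq[-\bm L,\bm L]$ and $\psi(\bm v)\coloneqq\varphi_1'(v_1)\varphi_2'(v_2)\varphi_3'(v_3)$, and let $\ind$ denote the indicator. Multiplying the three equations $\varphi_j(u_j)=\int_{-L_j}^{u_j}\varphi_j'(v)\dd v$ gives
\begin{align}\label{kernel}
\varphi(\bm u)=\int_Q\psi(\bm v)\,\ind\{\bm v\le\bm u\}\dd\bm v,\qquad \bm u\in Q .
\end{align}
Let $p_s(\bm u)\coloneqq\max(\bm 0,\min(\bm u,\bm b_s))$ be the point of $[\bm 0,\bm b_s]$ nearest to $\bm u$. For $\bm a\in(0,\infty)^3$ and a bounded Borel function $h$ on $[0,1]^3$, define
\begin{align}\label{defT}
T_{\bm a}h(s,\bm x)\coloneqq|\bm a|^{1/2}\int_Q\psi(\bm v)\,h\Big(p_s\Big(\frac{\bm x-\bm v}{\bm a}\Big)\Big)\dd\bm v,\qquad (s,\bm x)\in K .
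\end{align}
If $h$ is continuous, the integrand is continuous on the compact set $K\times Q$. Thus $T_{\bm a}$ is a bounded linear map from $C[0,1]^3$ to $C(K)$.

\subsection{Proofs}

\begin{proof}[Proof of Theorem \ref{main}]
Put $Y_n(\bm z)\coloneqq|\bm n|^{-1/2}\sum_{\bm 1\le\bm l\le\bm n\bm z}e_{\bm l}$. Of the residuals we use only that
\begin{align}\label{hyp}
Y_n\Rightarrow Y\quad\text{in $D[0,1]^3$ for a continuous process $Y$.}
\end{align}
Under $H_0$ this is Assumption~1, with $Y=\sigma B$.

\textit{Step 1: The detector.} Let $\bm n$ be so large that $\bm n\bm\tau\le\bm L$. Then every point $\bm x-\bm l\bm\tau$ in (\ref{detector}) lies in $Q$, and inserting (\ref{kernel}) gives
\begin{align}\label{exact}
\mathcal F_n(s,\bm x)=|\bm\tau|^{1/2}\int_Q\psi(\bm v)\sum_{\bm 1\le\bm l\le\bm n\bm b_s}e_{\bm l}\,\ind\{\bm l\bm\tau\le\bm x-\bm v\}\dd\bm v
=T_{\bm n\bm\tau}Y_n(s,\bm x).
\end{align}
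The first equality is (\ref{key}). The second holds because, for $\bm l\ge\bm 1$, the two upper bounds on $\bm l$ together say that $\bm l/\bm n\le p_s\big((\bm x-\bm v)/(\bm n\bm\tau)\big)$.

\textit{Step 2: Passage to the limit.} The process $Y_n$ takes values in a finite-dimensional space of step functions, which $T_{\bm n\bm\tau}$ maps linearly into $D(K)$. Hence the law of $Y_n$ determines that of $\mathcal F_n$, and by (a) and (b) we may assume that $Y_n\to Y$ uniformly, almost surely. Since $Y$ is uniformly continuous, $p_s$ is $1$-Lipschitz and $\bm n\bm\tau\to\bt$, we get
\[
|\bm n\bm\tau|^{1/2}\,Y_n\Big(p_s\Big(\frac{\bm x-\bm v}{\bm n\bm\tau}\Big)\Big)\ \to\ |\bt|^{1/2}\,Y\Big(p_s\Big(\frac{\bm x-\bm v}{\bt}\Big)\Big)
\]
uniformly in $(s,\bm x,\bm v)\in K\times Q$. Multiplying by $\psi(\bm v)$ and integrating over $Q$ shows that $T_{\bm n\bm\tau}Y_n\to T_{\bt}Y$ uniformly on $K$, almost surely. Therefore $\mathcal F_n\Rightarrow T_{\bt}Y$.

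\textit{Step 3: The form of the limit.} Fix $(s,\bm x)\in K$, and write $\bm b=\bm b_s$ and $g_j(z)=\varphi_j(x_j-\overline\tau_jz)$. The $j$th coordinate $\zeta_j(v_j)$ of $p_s((\bm x-\bm v)/\bt)$ equals $b_j$ for $v_j\le x_j-\overline\tau_jb_j$, equals $0$ for $v_j\ge x_j$, and equals $(x_j-v_j)/\overline\tau_j$ in between. Split $[-L_j,L_j]$ into these three parts. Using $\varphi_j(\pm L_j)=0$ on the outer parts and substituting $v=x_j-\overline\tau_jz$ on the middle one, we find for continuous $k$ that
\[
\int_{-L_j}^{L_j}\varphi_j'(v)\,k(\zeta_j(v))\dd v
=g_j(b_j)k(b_j)-g_j(0)k(0)-\int_0^{b_j}g_j'(z)k(z)\dd z=I_jk .
\]
So the three integrations in (\ref{defT}) are the three operators in (\ref{defint}), and
\begin{align}\label{limit}
T_{\bt}Y(s,\bm x)=|\bt|^{1/2}\int_{[\bm 0,\bm b_s]}\varphi(\bm x-\bt\bm z)\dd Y(\bm z).
\end{align}
For $Y=\sigma B$ this is $\mathcal F(s,\bm x)$.
\end{proof}

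\begin{proof}[Proof of Lemma \ref{cov}]
By (\ref{limit}) we have $\mathcal F=\sigma T_{\bt}B$, so $\mathcal F$ is continuous. It is centered and Gaussian because the Riemann sums for (\ref{defT}) are. Moreover,
\[
\mathbb E\,B(p_s(\bm u))B(p_{s'}(\bm u'))=\int_{[\bm 0,\bm b_{\min(s,s')}]}\ind\{\bm z\le\bm u\}\,\ind\{\bm z\le\bm u'\}\dd\bm z .
\]
Take $\bm u=(\bm x-\bm v)/\bt$ and $\bm u'=(\bm x'-\bm v')/\bt$, and integrate against $\sigma^2|\bt|\psi(\bm v)\psi(\bm v')$ over $Q\times Q$. By Fubini's theorem and (\ref{kernel}), the indicators turn into $\varphi(\bm x-\bt\bm z)$ and $\varphi(\bm x'-\bt\bm z)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{alternative}]
Put
\[
M_n(\bm w)\coloneqq\int_{[\bm 0,\lfloor\bm n\bm w\rfloor/\bm n]}\delta(\lceil\bm n\bm z\rceil\bm\tau)\dd\bm z,
\qquad
M(\bm w)\coloneqq\int_{[\bm 0,\bm w]}\delta(\bt\bm z)\dd\bm z .
\]
Under (\ref{alt}) we have $Y_n=Z_n+M_n$. Since $\lceil\bm n\bm z\rceil\bm\tau\to\bt\bm z$, Assumption~2 and dominated convergence give, almost surely,
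\[
\|M_n-M\|_\infty\le\int_{[0,1]^3}\big|\delta(\lceil\bm n\bm z\rceil\bm\tau)-\delta(\bt\bm z)\big|\dd\bm z+\sup_R|\delta|\sum_{j=1}^3\frac1{n_j}\to0 .
\]
By independence, $(Z_n,M_n)\Rightarrow(\sigma B,M)$ with independent components. By (a), addition is continuous at pairs of continuous functions, so (\ref{hyp}) holds with $Y=\sigma B+M$. The proof of Theorem~\ref{main} now gives $\mathcal F_n\Rightarrow\mathcal F+T_{\bt}M$. Finally, $M(p_s(\bm u))=\int_{[\bm 0,\bm b_s]}\ind\{\bm z\le\bm u\}\,\delta(\bt\bm z)\dd\bm z$, so Fubini's theorem and (\ref{kernel}) yield
\[
T_{\bt}M(s,\bm x)=|\bt|^{1/2}\int_{[\bm 0,\bm b_s]}\varphi(\bm x-\bt\bm z)\,\delta(\bt\bm z)\dd\bm z .
\]
The substitution $\bm u=\bt\bm z$ gives the stated drift.
\end{proof}

\begin{proof}[Proof of Lemma \ref{HK}]
Let $V_1(t)$ be the supremum of $\sum_{k=1}^m|\delta(t_k,\bm w_k)-\delta(t_{k-1},\bm w_k)|$ over all $0=t_0<\dots<t_m=t$ and all $\bm w_k=(w_{k2},w_{k3})\in[0,\overline\tau_2]\times[0,\overline\tau_3]$. The $k$th difference is a signed sum of the alternating sums of $\delta$ over the four boxes $[t_{k-1},t_k]\times J_2\times J_3$, where $J_i$ is either the point $\overline\tau_i$ or the interval $[w_{ki},\overline\tau_i]$, and no difference is taken in a coordinate that is held fixed. Boxes of the same type do not overlap for different $k$. Refining them to a common grid shows that $V_1\le V_{HK}(\delta)$.

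Appending one point to the partition gives $|\delta(t',\bm w)-\delta(t,\bm w)|\le V_1(t')-V_1(t)$ for $t<t'$. With $V_2$ and $V_3$ defined in the same way, it follows that
\[
|\delta(\bm u)-\delta(\bm u')|\le\sum_{j=1}^3|V_j(u_j)-V_j(u_j')|,\qquad \bm u,\bm u'\in R .
\]
The $V_j$ are bounded and nondecreasing. Hence $\delta$ is bounded, and it is continuous outside countably many planes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{unknown}]
The reference signal cancels from the residuals, so
\[
Y_n(\bm z)=Z_n(\bm z)-\frac{\lfloor n_1z_1\rfloor}{n_0}Z_n(s_0,z_2,z_3).
\]
By (a) and (b) we may assume that $Z_n\to\sigma B$ uniformly, and then $Y_n\to\sigma B^c$ uniformly. Thus (\ref{hyp}) holds with $Y=\sigma B^c$, and the proof of Theorem~\ref{main} applies.
\end{proof}

\end{document}
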